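# On the Two-Step Superlinear Convergence of Feasible SQP: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panier and Tits introduced a class of Sequential Quadratic Programming (SQP) algorithms that keep every iterate feasible and decrease the objective at every step. Their main theorem gives two-step superlinear convergence to an accumulation point satisfying linear independence, strict complementarity and second order sufficiency. It requires Hessian estimates that are bounded, uniformly positive definite, and accurate in the two-sided projected Dennis–Moré sense. This note gives a short, self-contained proof of that theorem. The error is measured by a quantity equivalent to the square root of the objective gap. On that scale the normal component of the error is negligible, and a single estimate yields both acceptance of the unit step and the rate. Under the same hypotheses, the proof shows that the objective values converge Q-superlinearly. It uses two continuous derivatives instead of three.

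**Key words:** sequential quadratic programming, feasible iterates, Maratos effect, superlinear convergence.

**AMS(MOS) subject classifications:** 90C30, 90C55, 65K10.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth. We are concerned with the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } x\in X=\{x\mid g(x)\le0\}.$$

The algorithms of Panier and Tits [15] tilt the SQP direction toward the interior of $X$, add a second order correction in the manner of Mayne and Polak [11], and search the resulting arc for a feasible point with a sufficiently lower value of $f$. The main result of [15], its Theorem 3.7, is that

$$\|x_{k+2}-x^*\|=o(\|x_k-x^*\|). \tag{1.1}$$

It holds under the regularity conditions on $x^*$ and the conditions on the Hessian estimates recalled in Section 3.2.

The argument in [15] has three stages. First, convergence of the whole sequence and identification of the active constraints are derived from global convergence, a result of Robinson [17] and Proposition 4.2 of [13]. Next, the unit step is shown to be accepted, by means of two lemmas and the proof of Proposition 4.8 of [13]. Finally, the rate is obtained by adapting Sections 2–3 of Powell [16]. The later variant of Lawrence and Tits [9] is analyzed in the same order.

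Here the last two stages are replaced by one estimate. In unconstrained minimization, the Armijo test near a nondegenerate minimizer accepts any trial step that reduces the error superlinearly (see [6], [7], and [10] for a recent result in the same spirit). Two obstacles prevent a direct use of this principle for $(P)$. The gradient of $f$ need not vanish at $x^*$. Also, a two-sided projected Hessian condition does not in general give a superlinear reduction of $\|x-x^*\|$ in one step [2], [18]. Both obstacles disappear if the error of a feasible point is measured by

$$s(x)=\Big(\|x-x^*\|^2-\sum_{j=1}^m\mu_j^*g_j(x)\Big)^{1/2}, \tag{1.2}$$

where $\mu^*$ is the multiplier vector at $x^*$. The gap $f(x)-f(x^*)$ is comparable to $s(x)^2$, and the component of $x-x^*$ normal to the active constraints is $O(s(x)^2)$. A few lines then show that the full trial point $y_k$ satisfies

$$s(y_k)=o(s(x_k)). \tag{1.3}$$

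Thus $y_k$ closes almost the whole gap, which is enough for the Armijo test. Since also $s(y_k)=O(\|x_k-x^*\|)$, (1.1) follows.

Several ingredients are classical. The splitting into tangential and normal components is that of [16] and [12], and one-step rates for suitably chosen sequences in projected Hessian methods appear in [3]. Growth estimates for merit functions are used in [4], and against the Maratos effect in the watchdog and nonmonotone techniques [5], [14]. Our treatment of the quadratic programs combines the standard sensitivity argument [8] with the observation of [15] that the correction solves a perturbed SQP subproblem. Convergence of the whole sequence is a capture argument (see [1]). The contribution of this note is the use of (1.2)–(1.3) to obtain the unit step and the rate together.

Section 2 recalls the algorithms, Section 3 states the results, and Section 4 compares the two proofs. All proofs are in the appendix. They use only elementary calculus, linear algebra and the optimality conditions for convex quadratic programs.

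## 2. The class of algorithms

The setting is that of [15]. Let $I(x)=\{j\mid g_j(x)=0\}$ and $L(x,\mu)=f(x)+\sum_j\mu_jg_j(x)$. Norms are Euclidean. There are three standing assumptions.

**A1.** $X\neq\emptyset$.

**A2.** $f$ and $g$ are of class $C^1$.

**A3.** At each $x\in X$, the gradients $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

We call $x^*\in X$ a *KKT point* if $\nabla_xL(x^*,\mu^*)=0$ for some $\mu^*\ge0$ with $\mu_j^*=0$ for $j\notin I(x^*)$. When $f$ and $g$ are $C^2$, such a point satisfies the *second order sufficiency conditions with strict complementarity* if $\mu^*_j>0$ for all $j\in I(x^*)$ and $\nabla^2_{xx}L(x^*,\mu^*)$ is positive definite on $\{v\mid\langle\nabla g_j(x^*),v\rangle=0,\ j\in I(x^*)\}$.

A member of the class is specified by three objects. The first is a continuous map $d^1:\mathbb R^n\to\mathbb R^n$ with

$$d^1(x)=0\quad\text{at every KKT point} \tag{2.1}$$

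and, at every other point of $X$,

$$\langle\nabla f(x),d^1(x)\rangle<0,\qquad \langle\nabla g_j(x),d^1(x)\rangle<0,\quad j\in I(x). \tag{2.2}$$

The second is a map $\rho:\mathbb R^n\to[0,1]$ that equals one outside some ball, has a positive lower bound outside each neighborhood of the origin, and satisfies

$$\rho(v)=O(\|v\|^2)\quad\text{as } v\to0. \tag{2.3}$$

The third is the correction $\tilde d(x,d,H)$, which depends on constants $\tau\in(2,3)$ and $C>0$. If the program

$$\begin{aligned}\min_{\tilde d}\quad&\tfrac12\langle d+\tilde d,H(d+\tilde d)\rangle+\langle\nabla f(x),d+\tilde d\rangle\\ \text{s.t.}\quad&g_j(x+d)+\langle\nabla g_j(x),\tilde d\rangle\le-\|d\|^\tau,\quad j=1,\dots,m\end{aligned} \tag{2.4}$$

has a solution of norm less than $\min\{\|d\|,C\}$, the correction is that solution. Otherwise it is zero.

**Algorithm 2.1** ([15])

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$.

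*Step 0. Initialization.* Choose $x_0\in X$ and a symmetric positive definite $H_0$. Put $k=0$.

*Step 1. Search arc.* Let $d_k^0$ solve

$$\begin{aligned}\min_{d^0}\quad&\tfrac12\langle d^0,H_kd^0\rangle+\langle\nabla f(x_k),d^0\rangle\\ \text{s.t.}\quad&g_j(x_k)+\langle\nabla g_j(x_k),d^0\rangle\le0,\quad j=1,\dots,m.\end{aligned} \tag{2.5}$$

Stop if $d_k^0=0$. Otherwise put

$$\rho_k=\rho(d_k^0),\qquad d_k=(1-\rho_k)d_k^0+\rho_kd^1(x_k),\qquad \tilde d_k=\tilde d(x_k,d_k,H_k).$$

*Step 2. Step size.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x_k+td_k+t^2\tilde d_k)\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle, \tag{2.6}$$

$$x_k+td_k+t^2\tilde d_k\in X. \tag{2.7}$$

*Step 3. Updates.* Put $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$ and choose a symmetric positive definite $H_{k+1}$. Increase $k$ by one and return to Step 1. □

## 3. Convergence results

### 3.1. Global convergence

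The two results of this subsection are from [15], and their proofs follow the usual pattern for feasible direction methods. The rate analysis uses only the first.

**Proposition 3.1.** Algorithm 2.1 is well defined, its iterates are feasible, and $f(x_k)$ is strictly decreasing. It stops at $x_k$ exactly when $x_k$ is a KKT point. □

From now on the algorithm is assumed to generate an infinite sequence, with

$$\|H_k\|\le\bar H\quad\text{for all }k \tag{3.1}$$

for some constant $\bar H$.

**Proposition 3.2.** Every accumulation point of $\{x_k\}$ is a KKT point. □

### 3.2. Rate of convergence

The following assumptions hold throughout this subsection. They are those of [15], except that $C^3$ is required there.

**A2′.** $f$ and $g$ are of class $C^2$.

**A4.** Some accumulation point $x^*$ of $\{x_k\}$, with multiplier vector $\mu^*$, satisfies the second order sufficiency conditions with strict complementarity.

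**A5.** For some $\underline H>0$, $\langle v,H_kv\rangle\ge\underline H\|v\|^2$ for all $k$ and $v$.

Write $I=I(x^*)$, and let a subscript $I$ select the corresponding components of a vector. Let $R(x)$ be the matrix with columns $\nabla g_j(x)$, $j\in I$, and put $R=R(x^*)$. Let $P$ and $P_k$ be the orthogonal projectors onto the null spaces of $R^T$ and $R(x_k)^T$. (If $I$ is empty, both are the identity and all terms involving $R$ are absent.) Put $W=\nabla^2_{xx}L(x^*,\mu^*)$. By A3 and A4 there is $\lambda>0$ such that, for all $v$,

$$v-Pv=R(R^TR)^{-1}R^Tv,\qquad \langle Pv,WPv\rangle\ge\lambda\|Pv\|^2. \tag{3.2}$$

We split the objective as $f=\ell+c$, where

$$\ell(x)=L(x,\mu^*),\qquad c(x)=-\sum_{j\in I}\mu_j^*g_j(x).$$

On $X$ we have $c\ge0$ and $s(x)^2=\|x-x^*\|^2+c(x)$. The first result compares $s$ with the gap $\varphi(x)=f(x)-f(x^*)$. It does not involve the algorithm.

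**Proposition 3.3.** Write $e=x-x^*$ and $s=s(x)$. As $x\to x^*$ in $X$,

$$g_I(x)=O(s^2),\qquad e-Pe=O(s^2), \tag{3.3}$$

$$\varphi(x)=\tfrac12\langle e,We\rangle+c(x)+o(s^2). \tag{3.4}$$

Moreover, there is $\kappa>0$ such that, for all $x\in X$ near $x^*$,

$$\kappa s^2\le\varphi(x)\le\kappa^{-1}s^2. \tag{3.5}$$

□

Since $f(x_k)$ decreases, the lower bound in (3.5) traps the iterates near $x^*$.

**Proposition 3.4.** The whole sequence $\{x_k\}$ converges to $x^*$. □

In particular $P_k\to P$, because $R$ has full column rank. The last hypothesis of [15] is the two-sided projected Dennis–Moré condition

$$\|P_k(H_k-W)P_kd_k\|=o(\|d_k\|). \tag{3.6}$$

It enters only through the next estimate. This concerns the trial point $y_k=x_k+d_k+\tilde d_k$, whether or not that point is accepted.

**Proposition 3.5.** If (3.6) holds, then $y_k\in X$ for large $k$, and

$$x_k+d_k^0-x^*=o(s(x_k)),\qquad s(y_k)=o(s(x_k)). \tag{3.7}$$

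□

By (3.5) and (3.7), the full step decreases $f$ by $(1+o(1))\varphi(x_k)$. The predicted decrease $-\langle\nabla f(x_k),d_k\rangle$ turns out to be at most $(2+o(1))\varphi(x_k)$. As $\alpha<\frac12$, the step is accepted.

**Proposition 3.6.** If (3.6) holds, then $t_k=1$ for all large $k$. □

Estimate (3.7) therefore applies to the iterates themselves. This gives Theorem 3.7 of [15], together with a one-step rate for the objective values.

**Theorem 3.7.** Let Algorithm 2.1 generate an infinite sequence, and assume A1, A2′, A3–A5, (3.1) and (3.6). Then $x_k\to x^*$, and

$$\lim_{k\to\infty}\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}=0,\qquad \lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}=0.$$

□

## 4. Concluding remarks

The proof is simpler than that of [15] in three respects.

(i) Convergence of the whole sequence follows from (3.5). Neither global convergence nor isolation of the KKT point is needed.

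(ii) Both quadratic programs are solved by exhibiting the solution of one linear system. No preliminary subsequence argument is needed for the directions, the multipliers or the active set.

(iii) The objective is never expanded to second order about $x_k$. Both $f(x_k)$ and $f(y_k)$ are compared with $f(x^*)$, so the unit step and the rate become short consequences of (3.7). This replaces both the unit step analysis of [13] and the adaptation of [16].

The argument also explains why two steps appear in (1.1). The quantity $s$ contracts superlinearly at each step, but $s(x)$ may be as large as a multiple of $\|x-x^*\|^{1/2}$. One iteration brings $s$ down to the order of $\|x_k-x^*\|$, and the next contracts it. No one-step rate is claimed for $\|x_k-x^*\|$. As in [15], condition (3.6) is assumed and is not derived for a particular update formula.

## Appendix. Proofs of the results

**Proof of Proposition 3.1.**

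Let $x_k\in X$. Program (2.5) is strictly convex and admits the feasible point $0$. It thus has a unique solution $d_k^0$, characterized by feasibility and the existence of $\mu_k\ge0$ with

$$H_kd_k^0+\nabla f(x_k)+\sum_j\mu_{k,j}\nabla g_j(x_k)=0,\qquad \mu_{k,j}\big(g_j(x_k)+\langle\nabla g_j(x_k),d_k^0\rangle\big)=0\quad\forall j. \tag{A.1}$$

With $d_k^0=0$ these are the KKT conditions for $(P)$, which proves the statement on stopping.

Comparison with the point $0$ gives $\langle\nabla f(x_k),d_k^0\rangle\le0$. Together with the constraints of (2.5), this yields

$$\begin{aligned}\langle\nabla f(x_k),d_k\rangle&\le\rho_k\langle\nabla f(x_k),d^1(x_k)\rangle,\\ \langle\nabla g_j(x_k),d_k\rangle&\le|g_j(x_k)|+\rho_k\langle\nabla g_j(x_k),d^1(x_k)\rangle.\end{aligned} \tag{A.2}$$

If $d_k^0\ne0$, then $\rho_k>0$. By (2.2), $f$ and the active constraints then have negative derivatives along the arc at $t=0$. Hence (2.6) and (2.7) hold for all small $t>0$, and $f(x_{k+1})<f(x_k)$. □

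**Proof of Proposition 3.2.**

Suppose that a subsequence converges to a point $\hat x\in X$ that is not a KKT point, and put $v=d^1(\hat x)$. Below, $k$ is large and belongs to that subsequence.

Suppose $d_k^0\to0$ along a further subsequence. There, $\mu_{k,j}=0$ for $j\notin I(\hat x)$, while $\langle\nabla g_j(x_k),v\rangle<0$ for $j\in I(\hat x)$. Multiplying the first equation of (A.1) by $v$ and using (3.1) gives

$$0\le\langle H_kd_k^0+\nabla f(x_k),v\rangle\to\langle\nabla f(\hat x),v\rangle<0,$$

which is impossible.

So $\|d_k^0\|$, and with it $\rho_k$, is bounded away from zero. By (A.2) and (2.2) there is $\delta>0$ with $\langle\nabla f(x_k),d_k\rangle\le-\delta$ and $\langle\nabla g_j(x_k),d_k\rangle\le-\delta$ for $j\in I(\hat x)$. We may also take $g_j(x_k)\le-\delta$ for the other $j$. Since $\rho=1$ outside a ball, $d_k$ is bounded, and hence so is $\tilde d_k$. Thus, for $h=f$ and for each $h=g_j$,

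$$h(x_k+td_k+t^2\tilde d_k)=h(x_k)+t\langle\nabla h(x_k),d_k\rangle+o(t)$$

uniformly in $k$. It follows that (2.6) and (2.7) hold on an interval $(0,\bar t\,]\subset(0,1]$ independent of $k$. Then $t_k\ge\beta\bar t$, and $f$ drops infinitely often by at least $\alpha\beta\bar t\delta$. This contradicts $f(x_k)\downarrow f(\hat x)$. □

**Proof of Proposition 3.3.**

Each term of $c(x)$ is nonnegative, so $|g_j(x)|\le s^2/\mu_j^*$ for $j\in I$. Hence $R^Te=g_I(x)+O(\|e\|^2)=O(s^2)$, and (3.2) gives (3.3).

Since $\ell(x^*)=f(x^*)$ and $\nabla\ell(x^*)=0$, Taylor's formula for $\ell$ gives (3.4), and with it the upper bound in (3.5). The lower bound follows from (3.4) and

$$\langle e,We\rangle=\langle Pe,WPe\rangle+o(s^2)\ge\lambda\|Pe\|^2+o(s^2)=\lambda\|e\|^2+o(s^2).\qquad\square$$

The remaining proofs use the following description of Step 1 near $x^*$. Let $\mathcal H$ be the compact set of symmetric matrices with eigenvalues in $[\underline H,\bar H]$.

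**Lemma A.1.** Let $d^0$, $d$, $\tilde d$ be computed as in Step 1 from a non-KKT point $x\in X$ and a matrix $H\in\mathcal H$. Put $e=x-x^*$ and $y=x+d+\tilde d$. The following hold for $x$ near $x^*$, the estimates being uniform in $H$ as $x\to x^*$.

*i)* $d^0=O(\|e\|)$, $\quad d=d^0+o(\|d^0\|^2)$, $\quad\tilde d=O(\|d\|^2)$.

*ii)* $R(x)^Td^0=-g_I(x)$, $\quad P(Hd^0+We)=o(\|e\|)$.

*iii)* $y\in X$, $\quad c(y)=o(\|e\|^2)$.

*Proof.* For $b\in\mathbb R^m$ consider the program

$$\min_D\ \tfrac12\langle D,HD\rangle+\langle\nabla f(x),D\rangle\quad\text{s.t. } b_j+\langle\nabla g_j(x),D\rangle\le0,\quad j=1,\dots,m \tag{A.3}$$

and the linear system

$$\begin{pmatrix}H&R(x)\\R(x)^T&0\end{pmatrix}\begin{pmatrix}D\\ \nu\end{pmatrix}=-\begin{pmatrix}\nabla\ell(x)\\ b_I\end{pmatrix}. \tag{A.4}$$

At $x=x^*$ the matrix is nonsingular: a null vector has $\langle D,HD\rangle=0$, so $D=0$, and then $\nu=0$ by A3. As $\mathcal H$ is compact, the inverse exists and is uniformly bounded for $x$ near $x^*$. Hence $(D,\nu)=O(\|e\|+\|b_I\|)$.

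For $(x,b)$ near $(x^*,g(x^*))$ we therefore have $\mu_I^*+\nu>0$, and $b_j+\langle\nabla g_j(x),D\rangle<0$ for $j\notin I$. The first row of (A.4) reads $HD+\nabla f(x)+R(x)(\mu_I^*+\nu)=0$, and the second says that the constraints in $I$ are active. So $D$ satisfies the optimality conditions of (A.3) and is its unique solution, which we denote by $D(b)$. By (A.4), $D(b)-D(b')=O(\|b-b'\|)$ for $b,b'$ near $g(x^*)$.

First take $b=g(x)$. Then $D(b)=d^0$ and $(d^0,\nu)=O(\|e\|)$. The second row of (A.4) is the first claim in *ii)*. For the other claim, multiply the first row by $P$ and use $PR(x)\to0$ and $\nabla\ell(x)=We+o(\|e\|)$. Next, $d^1(x)\to0$ by (2.1), so (2.3) gives

$$d-d^0=\rho(d^0)\,(d^1(x)-d^0)=o(\|d^0\|^2).$$

Since $x$ is not a KKT point, $d^0\neq0$. Thus $d\ne0$ and $\|d\|/\|d^0\|\to1$.

In the variable $D=d+\tilde d$, program (2.4) is (A.3) with $b$ replaced by

$$b_j'=g_j(x+d)-\langle\nabla g_j(x),d\rangle+\|d\|^\tau=g_j(x)+O(\|d\|^2).$$

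So (2.4) has the solution $D(b')-d=(D(b')-d^0)+(d^0-d)=O(\|d\|^2)$. Near $x^*$ this has norm less than $\min\{\|d\|,C\}$, and so it is $\tilde d$. This proves *i)*.

The constraints of (2.4) with $j\in I$ are active at $\tilde d$, and $\nabla g_j$ is locally Lipschitz. Hence

$$g_j(y)=g_j(x+d)+\langle\nabla g_j(x),\tilde d\rangle+O(\|d\|\,\|\tilde d\|)=-\|d\|^\tau+O(\|d\|^3),\quad j\in I.$$

This is negative because $\tau<3$, and it is $o(\|e\|^2)$ because $\tau>2$. For $j\notin I$, $g_j(y)<0$ by continuity. This proves *iii)*. □

From here on, $e_k=x_k-x^*$ and $s_k=s(x_k)$. No iterate is a KKT point, so $s_k\ge\|e_k\|>0$.

**Proof of Proposition 3.4.**

Since $f(x_k)$ decreases and $x^*$ is an accumulation point, $\varphi(x_k)\downarrow0$. Also $\|x_{k+1}-x_k\|\le2\|d_k\|$. By Lemma A.1 *i)*, there are thus $r>0$ and $M\ge1$ such that $\|e_k\|\le r$ implies $\|e_{k+1}\|\le M\|e_k\|$. Reduce $r$ so that (3.5) holds at all feasible points within distance $Mr$ of $x^*$.

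Choose $k_0$ with $\|e_{k_0}\|\le r$ and $\varphi(x_{k_0})\le\kappa r^2$. If $k\ge k_0$ and $\|e_k\|\le r$, then (3.5) applies at $x_{k+1}$ and gives

$$\kappa\|e_{k+1}\|^2\le\varphi(x_{k+1})\le\kappa r^2.$$

By induction this holds for all $k\ge k_0$. The first inequality then shows that $e_k\to0$. □

**Proof of Proposition 3.5.**

Write $a_k\approx b_k$ when $a_k-b_k=o(s_k)$. By Lemma A.1 *i)*, $d_k^0=O(s_k)$, $d_k\approx d_k^0$ and $\tilde d_k\approx0$. By Lemma A.1 *ii)* and (3.3),

$$R^Td_k^0\approx R(x_k)^Td_k^0=-g_I(x_k)\approx0.$$

So (3.2) and (3.3) give

$$d_k^0\approx Pd_k^0,\qquad e_k\approx Pe_k.$$

Since $P_k\to P$ and $H_k$ is bounded, (3.6) now yields $P(H_k-W)d_k^0\approx0$. With Lemma A.1 *ii)*,

$$PWd_k^0\approx PH_kd_k^0\approx-PWe_k.$$

Thus $u_k=e_k+d_k^0$ satisfies $u_k\approx Pu_k$ and $PWPu_k\approx0$. By (3.2), $\lambda\|Pu_k\|\le\|PWPu_k\|$, so $u_k\approx0$. This is the first estimate in (3.7).

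It follows that $y_k-x^*\approx0$. By Lemma A.1 *iii)*, $y_k\in X$ and $c(y_k)=o(s_k^2)$. Hence $s(y_k)=o(s_k)$. □

**Proof of Proposition 3.6.**

As $y_k\in X$ for large $k$, only (2.6) has to be checked at $t=1$. We have $\nabla\ell(x_k)=We_k+o(s_k)$ and $\nabla c(x_k)=-R(x_k)\mu_I^*$. So (3.7) and Lemma A.1 *ii)* give, respectively,

$$\langle\nabla\ell(x_k),d_k^0\rangle=-\langle e_k,We_k\rangle+o(s_k^2),\qquad \langle\nabla c(x_k),d_k^0\rangle=-c(x_k).$$

Adding these, and using $d_k-d_k^0=o(s_k^2)$ and (3.4), we get

$$\langle\nabla f(x_k),d_k\rangle=-2\varphi(x_k)+c(x_k)+o(s_k^2).$$

Moreover $\varphi(y_k)=o(s_k^2)$ by (3.5) and (3.7). Therefore

$$\begin{aligned}f(x_k)+\alpha\langle\nabla f(x_k),d_k\rangle-f(y_k)&=(1-2\alpha)\varphi(x_k)+\alpha c(x_k)+o(s_k^2)\\&\ge(1-2\alpha)\kappa s_k^2+o(s_k^2),\end{aligned}$$

which is positive for large $k$. □

**Proof of Theorem 3.7.**

By Propositions 3.4–3.6, $x_k\to x^*$, $x_{k+1}=y_k$ for large $k$, and $s_{k+1}=o(s_k)$. In view of (3.5), this gives $\varphi(x_{k+1})=o(\varphi(x_k))$. By Lemma A.1 *i)* and *iii)*,

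$$s_{k+1}^2=\|e_k+d_k+\tilde d_k\|^2+c(y_k)=O(\|e_k\|^2).$$

Hence $\|e_{k+2}\|\le s_{k+2}=o(s_{k+1})=o(\|e_k\|)$. □

## References

[1] D.P. Bertsekas, *Nonlinear programming*, 2nd ed. (Athena Scientific, Belmont, MA, 1999).

[2] R.H. Byrd, "An example of irregular convergence in some constrained optimization methods that use the projected Hessian", Mathematical Programming 32 (1985) 232–237.

[3] R.H. Byrd, "On the convergence of constrained optimization methods with accurate Hessian information on a subspace", SIAM Journal on Numerical Analysis 27 (1990) 141–153.

[4] R.H. Byrd and J. Nocedal, "An analysis of reduced Hessian methods for constrained optimization", Mathematical Programming 49 (1991) 285–323.

[5] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, "The watchdog technique for forcing convergence in algorithms for constrained optimization", Mathematical Programming Study 16 (1982) 1–17.

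[6] J.E. Dennis and J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", Mathematics of Computation 28 (1974) 549–560.

[7] F. Facchinei, "Minimization of SC¹ functions and the Maratos effect", Operations Research Letters 17 (1995) 131–137.

[8] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: sequential unconstrained minimization techniques* (Wiley, New York, 1968).

[9] C.T. Lawrence and A.L. Tits, "A computationally efficient feasible sequential quadratic programming algorithm", SIAM Journal on Optimization 11 (2001) 1092–1118.

[10] C.-p. Lee and S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions", arXiv:2602.10470 (2026).

[11] D.Q. Mayne and E. Polak, "A superlinearly convergent algorithm for constrained optimization problems", Mathematical Programming Study 16 (1982) 45–61.

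[12] J. Nocedal and M.L. Overton, "Projected Hessian updating algorithms for nonlinearly constrained optimization", SIAM Journal on Numerical Analysis 22 (1985) 821–850.

[13] E.R. Panier and A.L. Tits, "A superlinearly convergent feasible method for the solution of inequality constrained optimization problems", SIAM Journal on Control and Optimization 25 (1987) 934–950.

[14] E.R. Panier and A.L. Tits, "Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems", SIAM Journal on Numerical Analysis 28 (1991) 1183–1195.

[15] E.R. Panier and A.L. Tits, "On combining feasibility, descent and superlinear convergence in inequality constrained optimization", Mathematical Programming 59 (1993) 261–276. Cited with the numbering of Technical Report TR 89-27r2, Systems Research Center, University of Maryland.

[16] M.J.D. Powell, "The convergence of variable metric methods for nonlinearly constrained optimization calculations", in: *Nonlinear programming 3*, O.L. Mangasarian, R.R. Meyer and S.M. Robinson, eds. (Academic Press, New York, 1978) pp. 27–63.

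[17] S.M. Robinson, "Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms", Mathematical Programming 7 (1974) 1–16.

[18] Y. Yuan, "An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations", Mathematical Programming 32 (1985) 224–231.
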